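# A Short Proof of Strong Convergence of the Viscosity Implicit Midpoint Rule for Two Asymptotically Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T,S$ be asymptotically nonexpansive self-mappings of a closed convex subset of a real Hilbert space, with constants $k_n$ and a common fixed point. We give a short, self-contained proof of the strong convergence theorem of Dhakal and Sintunavarat for their viscosity implicit midpoint rule. The viscosity weights satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $k_n^2-1=o(\alpha_n)$, and both $T^nx_n-x_n$ and $S^nx_n-x_n$ are assumed to tend to zero. A single norm inequality gives both boundedness and convergence. As an application, we show that the last assumption can be weakened to $T^nx_n-S^nx_n\to0$, which answers a question of the same authors.

**Keywords:** viscosity approximation; implicit midpoint rule; asymptotically nonexpansive mapping; common fixed point.

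**2020 Mathematics Subject Classification:** 47J25; 47H09; 65J15.

## 1 Introduction

Viscosity methods, studied by Attouch [1] for minimization and by Moudafi [2] for fixed point problems, select one solution of a problem by means of a vanishing perturbation. In 2015, Xu, Alghamdi and Shahzad [3] combined this idea with the implicit midpoint rule. For a nonexpansive mapping $T$ and a contraction $f$ of a closed convex subset of a Hilbert space, their iteration is

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T\Big(\frac{x_n+x_{n+1}}2\Big).\tag{1.1}$$

In 2016, Zhao, Chang and Wen [4] treated asymptotically nonexpansive mappings by putting $T^n$ in place of $T$. A year later, Naqvi and Khan [5] considered two nonexpansive mappings. In 2019, Dhakal and Sintunavarat [6] joined these extensions in the rule

$$x_{n+1}=\alpha_nf(x_n)+\beta_nT^n\Big(\frac{x_n+x_{n+1}}2\Big)+\gamma_nS^n\Big(\frac{x_n+x_{n+1}}2\Big).\tag{1.2}$$

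Under the conditions recalled in Section 3, they proved strong convergence to a common fixed point $z$ [6, Theorem 3.1].

Their proof has six steps and quotes two lemmas: the demiclosedness principle and Xu's lemma on recursive inequalities [7]. Much of its length comes from the presence of $x_{n+1}$ on both sides of (1.2). One implicit inequality is solved for $\|x_{n+1}-z\|$ to obtain boundedness. A second is derived and solved for $\|x_{n+1}-z\|^2$, and its rational coefficient is then estimated until Xu's lemma applies. The later proof of Aibinu, Thakur and Moyo [8], for one mapping on a bounded set in a class of Banach spaces, also makes these two computations.

The aim of this paper is to show that neither computation is needed. We bound the distances of both $x_n$ and the midpoint from $z$ by

$$\max\{\|x_n-z\|,\|x_{n+1}-z\|\},$$

and leave the resulting inequality, (3.3) below, unsquared and unsolved. Boundedness and convergence can both be read off from it. No lemma on recursive inequalities is quoted, and the demiclosedness that we need is proved in a few lines.

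The other ingredients are known. Examining the indices at which the distance to $z$ increases is an idea familiar from Maingé [9]. Passing from $T^nx_n-x_n\to0$ to a fixed power of $T$ is a standard device, used by Schu [10]. Our last step ends with the threshold argument by which May [11, Lemma 2.6] proves Xu's lemma.

Section 2 contains the definitions and one classical lemma. Section 3 proves the convergence theorem and then checks, separately, that the implicit equation is solvable. Section 4 applies the same inequality to the open question of [6], to which we know of no earlier answer, and to variational inequalities.

## 2 Preliminaries

In what follows, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. We use Banach's contraction principle, the basic properties of the metric projection, and the facts that $C$ is weakly closed and that bounded sequences in $H$ have weakly convergent subsequences.

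**Definition 2.1.** A mapping $R:C\to C$ is *asymptotically nonexpansive* with sequence $\{k_n\}\subseteq[1,\infty)$ if $k_n\to1$ and

$$\|R^nx-R^ny\|\le k_n\|x-y\|\qquad(x,y\in C,\ n\in\mathbb N).$$

It is *nonexpansive* if one can take $k_n=1$ for all $n$. Its set of fixed points is denoted by $Fix(R)$.

**Remark 2.2.** The metric projection $P_U$ onto a nonempty closed convex set $U$ is nonexpansive, and

$$z=P_Ux\iff z\in U\ \text{ and }\ \langle x-z,y-z\rangle\le0\quad\forall y\in U.\tag{2.1}$$

The next lemma is classical: see Lin, Tan and Xu [12] for (i) and Goebel and Kirk [13] for (ii). The proof is a Hilbert space computation in the manner of Opial [14].

**Lemma 2.3.** *Let $R:C\to C$ be asymptotically nonexpansive.*

(i) *If a bounded sequence $\{u_i\}\subseteq C$ converges weakly to $x$, and $R^ju_i-u_i\to0$ for every fixed $j$, then $Rx=x$.*

(ii) *$Fix(R)$ is closed and convex.*

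*Proof.* For $x,u\in C$ we have the identity

$$\|R^jx-x\|^2=\|R^jx-u\|^2-\|x-u\|^2+2\langle R^jx-x,u-x\rangle .$$

For (i), take $u=u_i$, use $\|R^jx-u_i\|\le k_j\|x-u_i\|+o(1)$, and let $i\to\infty$. For convexity, let $x=tp+(1-t)q$ with $p,q\in Fix(R)$ and $t\in[0,1]$. Average the identity over $u=p,q$ with weights $t,1-t$, using $\|R^jx-u\|\le k_j\|x-u\|$.

In both cases the inner product disappears, leaving $\|R^jx-x\|^2\le(k_j^2-1)D$ with $D$ independent of $j$. Hence $R^jx\to x$, and $Rx=\lim_jR^{j+1}x=x$ by continuity. Continuity also shows that $Fix(R)$ is closed. $\square$

## 3 Main Results

**Theorem 3.1.** *Let $T,S:C\to C$ be asymptotically nonexpansive with the same sequence $\{k_n\}$, and suppose that $U:=Fix(T)\cap Fix(S)\ne\emptyset$. Let $f:C\to C$ be a contraction with constant $\alpha\in[0,1)$. Let $\alpha_n\in(0,1)$ and $\beta_n,\gamma_n\ge0$ satisfy*

(A1) $\alpha_n+\beta_n+\gamma_n=1$;

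(A2) $(k_n^2-1)/\alpha_n\to0$;

(A3) $\sum_{n=1}^\infty\alpha_n=\infty$;

(A4) $\alpha_n\to0$.

*Let $\{x_n\}\subseteq C$ satisfy*

$$x_{n+1}=\alpha_nf(x_n)+\beta_nT^nm_n+\gamma_nS^nm_n,\qquad m_n:=\frac{x_n+x_{n+1}}2,\tag{3.1}$$

*and suppose that*

$$\|T^nx_n-x_n\|\to0,\qquad\|S^nx_n-x_n\|\to0.\tag{3.2}$$

*Then $\{x_n\}$ converges strongly to the unique fixed point $z$ of $P_Uf$. Equivalently, $z$ is the unique point of $U$ such that $\langle(I-f)z,y-z\rangle\ge0$ for all $y\in U$.*

*Proof.* By Lemma 2.3(ii), $U$ is closed and convex. So $P_Uf$ is a contraction of $C$ and has a unique fixed point $z$, and (2.1) gives the equivalent description. By (A1) we may translate the origin to $z$. Thus $z=0$, $T0=S0=0$, and $b:=f(0)$ satisfies $\langle b,y\rangle\le0$ for all $y\in U$.

Put $r_n:=\|x_n\|$ and $c:=(1-\alpha)/3$. By (A2), there is $N$ such that $k_n-1\le c\alpha_n$ for $n\ge N$. For these $n$, (3.1) gives

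$$\|x_{n+1}-\alpha_nb\|\le\alpha\alpha_nr_n+(1-\alpha_n)k_n\|m_n\|\le(1-2c\alpha_n)\max\{r_n,r_{n+1}\}.\tag{3.3}$$

**Step (I): $\{x_n\}$ is bounded.** If $n\ge N$ and $r_{n+1}>r_n$, then (3.3) gives $r_{n+1}\le\alpha_n\|b\|+(1-2c\alpha_n)r_{n+1}$, that is, $r_{n+1}\le\|b\|/(2c)$. Hence $r_n\le\max\{r_N,\|b\|/(2c)\}$ for all $n\ge N$.

**Step (II): $\limsup_n\langle b,x_n\rangle\le0$.** Let $d_n:=\|x_{n+1}-x_n\|=2\|m_n-x_n\|$. Subtracting $x_n$ from (3.1), we get

$$d_n\le\frac{k_n}2d_n+\alpha_n\|f(x_n)-x_n\|+\|T^nx_n-x_n\|+\|S^nx_n-x_n\|.$$

The last three terms tend to $0$ and $k_n\to1$, so $d_n\to0$.

Write $u_n\approx v_n$ when $\|u_n-v_n\|\to0$. Fix $j\in\mathbb N$ and $R\in\{T,S\}$. The powers of $R$ have a common Lipschitz constant, so (3.2) and $d_n\to0$, used alternately, give

$$R^jx_n\approx R^{n+j}x_n\approx R^{n+j}x_{n+j}\approx x_{n+j}\approx x_n.\tag{3.4}$$

Choose a weakly convergent subsequence along which $\langle b,x_n\rangle$ tends to its upper limit. By (3.4) and Lemma 2.3(i), its weak limit $y$ lies in $U$. The upper limit is therefore $\langle b,y\rangle\le0$.

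**Step (III): $x_n\to0$.** Fix $\varepsilon>0$, and consider any $n\ge N$ with $\langle b,x_{n+1}\rangle\le c\varepsilon^2$. If $r_{n+1}>\varepsilon$, then the Cauchy–Schwarz inequality and (3.3) give

$$r_{n+1}\le\|x_{n+1}-\alpha_nb\|+\alpha_n\frac{\langle b,x_{n+1}\rangle}{r_{n+1}}\le\max\{r_n,r_{n+1}\}-c\varepsilon\alpha_n,$$

so the maximum must be $r_n$. Thus, whether or not $r_{n+1}>\varepsilon$,

$$r_{n+1}\le\max\{\varepsilon,\ r_n-c\varepsilon\alpha_n\}.\tag{3.5}$$

By Step (II), this holds for all large $n$. Since $\sum\alpha_n=\infty$, we have $r_n\le\varepsilon$ at some index in this range, and then (3.5) gives $r_n\le\varepsilon$ at every later index. As $\varepsilon$ was arbitrary, $x_n\to0=z$. $\square$

**Remark 3.2.** Theorem 3.1 contains [6, Theorem 3.1], which also assumes $\beta_n\to0$, $\gamma_n\to1$ and $(1-\alpha_n)k_n\le2$. The limits of $\alpha_n$ and $\beta_n$ are printed there as $1$. This contradicts (A1), and the proof and the open question in [6] show that $0$ is meant.

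The condition $(1-\alpha_n)k_n\le2$ serves only to make (3.1) solvable. The contraction argument given for this in [6] requires strict inequality. For completeness we repeat it and add the case of equality. The convergence proof does not depend on this result.

**Proposition 3.3.** *Let the mappings and parameters be as in Theorem 3.1. If $x_n\in C$ and $(1-\alpha_n)k_n\le2$, then (3.1) has a solution $x_{n+1}\in C$. The solution is unique if the inequality is strict.*

*Proof.* The solutions are the points $2u-x_n$, where $u$ is a fixed point of

$$G:C\to C,\qquad Gu:=\tfrac12\big(x_n+\alpha_nf(x_n)+\beta_nT^nu+\gamma_nS^nu\big).$$

This mapping has Lipschitz constant $(1-\alpha_n)k_n/2$, so Banach's principle settles the strict case.

In the case of equality, $G$ is nonexpansive and $k:=k_n>2$. Translate so that $0\in U$. We claim that some $\theta\in(0,1)$ satisfies

$$\langle R^nu,u\rangle\le\theta k\|u\|^2\qquad(u\in C,\ R\in\{T,S\}).$$

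Otherwise, for one such $R$, there are nonzero $u_i\in C$ with $\langle R^nu_i,u_i\rangle/\|u_i\|^2\to k$. For fixed $s\in[0,1]$ we have $\|R^n(su_i)\|\le ks\|u_i\|$ and

$$\langle R^n(su_i),u_i\rangle\ge\langle R^nu_i,u_i\rangle-k(1-s)\|u_i\|^2=(ks-o(1))\|u_i\|^2.$$

Expanding $\|R^n(su_i)-ksu_i\|^2$ shows that $R^n(su_i)=ksu_i+o(\|u_i\|)$. Since $R^n$ is Lipschitz, we may apply this successively with $s=k^{-j},\dots,k^{-1}$ to get $R^{nj}(k^{-j}u_i)=u_i+o(\|u_i\|)$. Hence $k^j\le k_{nj}$ for every $j$, which is impossible. This proves the claim.

For $0<t<1$, the contraction $tG:C\to C$ has a fixed point $v_t$. The claim gives $\|v_t\|^2\le\|G0\|\|v_t\|+\theta\|v_t\|^2$, so the points $v_t$ are bounded. Therefore $\|G^jv_t-v_t\|\le j(1-t)\|Gv_t\|\to0$ as $t\to1$, for each $j$. By Lemma 2.3(i), the weak limit of $v_t$ along a suitable sequence $t\to1$ is a fixed point of $G$. $\square$

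## 4 Applications

### 4.1 Weakening the Regularity Assumption

The open question at the end of [6, Section 3] asks whether (3.2) can be replaced by $\|T^nx_n-S^nx_n\|\to0$. It can. We combine (3.5) with a descent argument in the spirit of [9], taken over two consecutive steps. Pairs of consecutive indices are also used by Kohlenbach and Leuştean [15] for the Krasnoselski–Mann iteration.

**Theorem 4.1.** *Theorem 3.1 remains true if (3.2) is replaced by $\|T^nx_n-S^nx_n\|\to0$.*

*Proof.* Keep the notation of the proof of Theorem 3.1. Neither Step (I) nor the derivation of (3.5) from $\langle b,x_{n+1}\rangle\le c\varepsilon^2$ used (3.2).

By (3.1) and boundedness, $r_{n+1}^2\le\|m_n\|^2+o(1)$. Since $\|m_n\|^2=\frac12(r_n^2+r_{n+1}^2)-\frac14d_n^2$, it follows that

$$r_{n+1}^2\le r_n^2-\tfrac12d_n^2+o(1).\tag{4.1}$$

For $R\in\{T,S\}$, (3.1) and the new hypothesis give $\|x_{n+1}-R^nx_n\|\le k_nd_n/2+o(1)$. Hence

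$$\|R^nx_n-x_n\|\le(1+k_n/2)d_n+o(1).$$

Along any subsequence on which $d_n+d_{n+1}\to0$, the chain (3.4) is therefore valid for $j=1$. As $R$ is Lipschitz, $R^jx_n\approx x_n$ follows for every $j$. Arguing as in Step (II) and using $x_{n+1}\approx x_n$, we get $\limsup\langle b,x_{n+1}\rangle\le0$ along that subsequence.

Fix $\varepsilon>0$ and let $E:=\{n:\langle b,x_{n+1}\rangle>c\varepsilon^2\}$. By the preceding paragraph, there is $\delta>0$ such that $d_n^2+d_{n+1}^2\ge4\delta$ for all large $n\in E$. Applying (4.1) twice gives $r_{n+2}^2\le r_n^2-\delta$ for all large $n\in E$. Since $\{r_n\}$ is bounded and $\alpha_n\to0$, we obtain

$$r_{n+2}\le r_n-c\varepsilon(\alpha_n+\alpha_{n+1})\qquad\text{for all large }n\in E.$$

For large $n\notin E$ we have (3.5).

Start at a sufficiently large $n_0$. Set $n_{l+1}:=n_l+2$ if $n_l\in E$, and $n_{l+1}:=n_l+1$ otherwise. Then

$$r_{n_{l+1}}\le\max\Big\{\varepsilon,\ r_{n_l}-c\varepsilon\sum_{n_l\le i<n_{l+1}}\alpha_i\Big\}.$$

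By (A3), $r_{n_l}\le\varepsilon$ for all large $l$. Every skipped index has the form $n_l+1$, so (4.1) gives $\limsup_nr_n\le\varepsilon$. Hence $x_n\to0=z$. $\square$

For one mapping the new hypothesis holds automatically. Thus the rule of [4] needs no assumption on $T^nx_n-x_n$ in a Hilbert space.

**Corollary 4.2.** *Let $T:C\to C$ be asymptotically nonexpansive with sequence $\{k_n\}$ and $Fix(T)\neq\emptyset$. Let $f:C\to C$ be a contraction, and let $\{\alpha_n\}\subseteq(0,1)$ satisfy (A2)–(A4). Then every sequence in $C$ satisfying*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^n\Big(\frac{x_n+x_{n+1}}2\Big)\tag{4.2}$$

*converges strongly to the unique fixed point of $P_{Fix(T)}f$.*

*Proof.* Apply Theorem 4.1 with $S=T$. $\square$

### 4.2 Variational Inequality Problems

The case $k_n=1$ of Corollary 4.2 is [6, Theorem 3.3], on which the applications in [6] rest. We record the first of them, with its solvability assumption made explicit.

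**Corollary 4.3.** *Let $A:C\to H$ satisfy $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y\in C$, and let $0<\lambda<2\eta$. Suppose that*

$$V:=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}\ne\emptyset.$$

*Let $f:C\to C$ be a contraction, and let $\{\alpha_n\}\subseteq(0,1)$ satisfy (A3) and (A4). For each $x_1\in C$, the rule (4.2) with $T=P_C(I-\lambda A)$ defines a sequence that converges strongly to the unique fixed point of $P_Vf$.*

*Proof.* By (2.1), $Fix(T)=V$. The mapping $T$ is nonexpansive because

$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(2\eta-\lambda)\|Ax-Ay\|^2.$$

Apply Proposition 3.3 and Corollary 4.2 with $k_n=1$. $\square$
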